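# Sharp Concentration Inequalities for Histogram Rule Error

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the optimal distribution-free concentration constant for the error of a histogram rule. For two actions and a sample of size $m$, McAllester and Ortiz (2003) bound the probability of a deviation of $\varepsilon$ by $e^{-m\varepsilon^2/9}$. We prove the bound $e^{-m\varepsilon^2/2}$ and show that the constant $1/2$ cannot be increased. The same sharp bound holds for classification with any number of labels. For $K$ actions and an arbitrary bounded loss the best constant is instead of order $1/\ln K$. We also prove concentration for least-squares regression, a case left open by McAllester and Ortiz. Negative association can fail for general losses, and we replace it by an inequality that needs no monotonicity.

## 1. Introduction

A histogram rule starts from a fixed clustering of the inputs and selects, in each cluster, an action of least training loss. One training point can change the action of a large cluster, so the generalization error does not have small bounded differences. McAllester and Ortiz (2003) nevertheless gave distribution-free concentration inequalities for this error, alongside their inequalities for the missing mass. Their Theorem 17 concerns two actions and a loss in $[0,1]$. It bounds the probability of an upward deviation of $\varepsilon$ by $e^{-m\varepsilon^2/9}$, and that of a downward deviation by $e^{-m\varepsilon^2/7}$.

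The missing mass inequalities have since been refined several times (Berend and Kontorovich, 2013, Ben-Hamou et al., 2017, Mourtada, 2026). The excess risk of regression histograms has been shown to concentrate under lower bounds on the cluster probabilities (Arlot and Massart, 2009, Saumard, 2012). We know of no improvement of the distribution-free theorem for histogram rules, which is the subject of this paper.

We improve that theorem in three ways. First, in its original setting, we raise the upward constant from $1/9$ to the optimal value $1/2$ and the downward constant from $1/7$ to $9/10$. Second, we show that the constant $1/2$ holds in both directions for classification with any number of labels. Third, we treat general action sets. For $K$ actions the best constant lies between $(2-o(1))/\ln K$ and $(2.5+o(1))/\ln K$. For least-squares regression we obtain an absolute constant, and with it the generalization bound for regression trees that McAllester and Ortiz proposed as future work.

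Sections 2 and 3 extend a lemma of Kearns and Saul (1998) to variables with many values. Section 4 gives two ways of decoupling the clusters. Section 5 shows that the negative association used in the original proof can fail for general losses. Sections 6 and 7 prove the two sharp results, and Section 8 treats general action sets.

## 2. Exponential Moments and Chernoff Entropy

For a bounded random variable $X$, define the centered log moment generating function and the Chernoff entropy by

$$\Lambda(X,\beta)=\ln \mathrm E\,e^{\beta(X-\mathrm EX)},\qquad S(X,\mathrm EX+\varepsilon)=\sup_\beta\,\{\beta\varepsilon-\Lambda(X,\beta)\}.$$

For $\varepsilon\ge0$, Chernoff's bound gives $P(X\ge \mathrm EX+\varepsilon)\le e^{-S(X,\mathrm EX+\varepsilon)}$, and similarly for downward deviations. Following McAllester and Ortiz, we state results as bounds on $S$. The Gibbs distribution at $\beta$ has density $e^{\beta X}/\mathrm Ee^{\beta X}$. We denote its expectation and variance by $\mathrm E_\beta$ and $\mathrm{Var}_\beta$. The next lemma collects standard facts (Boucheron et al., 2013).

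**Lemma 1**

*(a) If $\Lambda(X,\beta)\le v\beta^2/2$ for all $\beta$ of one sign, then $S(X,\mathrm EX+\varepsilon)\ge\varepsilon^2/(2v)$ for all $\varepsilon$ of that sign.*

*(b) If $\mathrm{Var}_\beta X\le v$ for all $\beta\le0$, then $\Lambda(X,\beta)\le v\beta^2/2$ for all $\beta\le 0$.*

*(c) If $X$ lies in an interval of length $b$, then $\Lambda(X,\beta)\le b^2\beta^2/8$.*

*(d) If $\Lambda(X_i,\beta)\le\sigma_i^2\beta^2/2$ for $i=1,2$ and all $\beta$, with $\sigma_i\ge0$, then $\Lambda(X_1+X_2,\beta)\le(\sigma_1+\sigma_2)^2\beta^2/2$. Independence is not required.*

For $x\ge0$ define

$$\psi(x)=\inf_{0<\theta\le1}\theta^2e^{x/\theta}. \tag{1}$$

This function equals $e^2x^2/4$ for $x\le2$ and $e^x$ for $x\ge2$. It is increasing, and $e^2x^2/4\le\psi(x)\le e^x$ for all $x\ge 0$.

**Lemma 2** *Let $W\ge0$ be bounded, with $\mathrm E\,\psi(W^2/2)\le1$. Then $\Lambda(W,t)\le t^2/2$ for all real $t$.*

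Let $B$ be Bernoulli with mean $q\in(0,1)$. The variable $W=B\sqrt{2\ln(1/q)}$ satisfies the hypothesis, so for all real $s$,

$$\ln\big(1+q(e^s-1)\big)-qs\le\frac{s^2}{4\ln(1/q)}. \tag{2}$$

This is the form of the Kearns–Saul inequality used by McAllester and Ortiz. Lemma 2 allows many nonzero values, each of which is charged separately against a total budget of one. Leskelä and Zhukov (2025) give related sharp comparisons for centered variables and the usual sub-Gaussian Orlicz norm.

## 3. Proof of Lemma 2

For $t\ge 0$ we bound the shift of the mean by a relative entropy, as in Bobkov and Götze (1999) and Bolley and Villani (2005). Let

$$A(v)=e^v-1-v,\qquad H(u)=(1+u)\ln(1+u)-u .$$

These are conjugate convex functions, so $uv\le H(u)+A(v)$. We first show that

$$A(\tau y)\le e^yH(-\tau)\qquad(y\ge0,\ 0\le\tau<1). \tag{3}$$

We may assume $x=\tau y>0$. Put $b=-\ln(1-\tau)$ and $\Gamma(s)=e^{-s}A(s)$. Then $H(-\tau)=\Gamma(b)$ and $y-x=x/(e^b-1)$, so (3) says that

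$$R(b)=\frac{x}{e^b-1}+\ln\Gamma(b)-\ln\Gamma(x)\ge0 .$$

Fix $x$ and let $b$ vary. The derivative $(\ln\Gamma)'(s)=s/A(s)$ is positive and decreasing. Hence $R(b)>0$ for $b\ge x$. Also $R(b)\to\infty$ as $b\downarrow0$, so it suffices to check the critical points of $R$.

Write $\omega=A(b)+A(-b)=e^{-b}(e^b-1)^2$. At a critical point $x/\omega=b/A(b)$, and therefore $x-b=bA(-b)/A(b)$. Concavity of $\ln\Gamma$ gives

$$\ln\Gamma(x)-\ln\Gamma(b)\le\frac x\omega\cdot\frac{bA(-b)}{A(b)}\le\frac x\omega(1-e^{-b})=\frac x{e^b-1}.$$

The second inequality holds because $(1-e^{-b})A(b)-bA(-b)=e^b+e^{-b}-2-b^2\ge0$. This proves (3).

The power series of $A$ shows that $A(\tau x)\le\theta^2A(\tau x/\theta)$ for $x\ge0$ and $0<\theta\le1$. Applying (3) and minimizing over $\theta$ yields

$$A(\tau x)\le\psi(x)H(-\tau). \tag{4}$$

Now let $t\ge0$ and let $f$ be the Gibbs density of $W$ at $t$. Put $g=(f-1)_+$ and $\tau=\mathrm Eg=\mathrm E(1-f)_+<1$. The shift $d=\mathrm E_tW-\mathrm EW$ satisfies $0\le d\le \mathrm E[gW]$. We apply Cauchy–Schwarz, conjugacy, (4) and Jensen's inequality, in that order.

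$$\begin{aligned}
d^2/2&\le \mathrm E[g\,\tau W^2/2]\\
&\le \mathrm EH(g)+\mathrm EA(\tau W^2/2)\\
&\le \mathrm EH(g)+H(-\tau)\\
&\le \mathrm EH(g)+\mathrm EH\big(-(1-f)_+\big)=\mathrm E[f\ln f].
\end{aligned}$$

Consequently $\Lambda(W,t)=td-\mathrm E[f\ln f]\le td-d^2/2\le t^2/2$.

For $t\le0$ the Gibbs density is non-increasing in $W$. Thus $\mathrm E_tW^4\le \mathrm EW^4\le M$, where $M=16/e^2$ by the lower bound on $\psi$. With $u=\mathrm E_tW^2$, Hölder's inequality gives $u^3\le M(\mathrm E_tW)^2$. Hence

$$\mathrm{Var}_tW\le u-\frac{u^3}M\le\frac23\sqrt{M/3}<1,$$

and Lemma 1(b) completes the proof. ∎

## 4. Decoupling the Counts

Throw $m$ balls independently into $k$ bins with positive probabilities $P_1,\dots,P_k$, and let $c_j$ be the count of bin $j$. The counts are negatively associated (Dubhashi and Ranjan, 1998), which has the following consequence.

**Lemma 3** *If the positive functions $f_1,\dots,f_k$ are all non-decreasing or all non-increasing, then $\mathrm E\prod_jf_j(c_j)\le\prod_j\mathrm Ef_j(c_j)$.*

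Monotonicity can be dropped if first moments are replaced by second moments.

**Lemma 4** *For any positive functions $f_1,\dots,f_k$,*

$$\mathrm E\prod_jf_j(c_j)\le\prod_j\big(\mathrm E[f_j(c_j)^2]\big)^{1/2}.$$

This is a multinomial counterpart of the inequality of Carlen et al. (2006) for random permutations. Its one-ball case is also closely related to the concavity of the Bethe entropy (Vontobel, 2013). We give a direct proof.

**Proof** First let $m=1$. Normalize so that $f_j(0)=1$ and write $a_j=f_j(1)$. The claim is

$$\Big(\sum_jP_ja_j\Big)^2\le\prod_j\big(1+P_j(a_j^2-1)\big).$$

For $k=1$ this is an equality. For $k>1$, merge the first two bins into one with $P=P_1+P_2$ and $a=(P_1a_1+P_2a_2)/P$. The left side is unchanged. On the right, the product of the two old factors minus the new factor is

$$P_1P_2\Big[(a_1^2-1)(a_2^2-1)+\frac{(a_1-a_2)^2}P\Big]\ge P_1P_2(a_1a_2-1)^2\ge0 .$$

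Induction on $k$ proves the claim.

For $m>1$ write $c_j=c_j'+c_j''$, where $c_j'$ counts only the first ball. Condition on that ball and use induction on $m$. This bounds the left side by $\mathrm E\prod_jg_j(c_j')$, where $g_j(n)^2=\mathrm E[f_j(n+c_j'')^2]$. The case $m=1$ applied to the $g_j$ finishes the proof. ∎

## 5. Histogram Rules: Inadequacy of Negative Association

Draw $m$ pairs $\langle x,y\rangle$ independently from a fixed distribution. A fixed function $C$ assigns each input $x$ to one of $k$ clusters. Cluster $j$ has probability $P_j$, which we may assume positive, and receives $c_j$ sample points. Each action $w$ has a loss $l(w,y)\in[0,1]$, and we set $l_j(w)=\mathrm E[l(w,y)\mid C(x)=j]$.

Call a rule $\hat h$ *local* if its action $\hat h(j)$ depends only on the sample points in cluster $j$ and on an independent random seed belonging to that cluster. A *histogram rule* is a local rule that minimizes the training loss in every cluster. In an empty cluster all actions are tied. The generalization error is

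$$l(\hat h)=\sum_jP_j\,l_j(\hat h(j)).$$

Define the regret, the expected count and the scaled regret of cluster $j$ by

$$r_j=l_j(\hat h(j))-\inf_wl_j(w),\qquad\lambda_j=mP_j,\qquad W_j=\sqrt{\lambda_j}\,r_j .$$

Given the counts, the regrets of a local rule are independent, and the law of $r_j$ depends only on $c_j$. Conditioning on $c_j=n$ always means running the rule on $n$ independent draws from cluster $j$. For a given $\beta$ put $t_j=\beta\sqrt{P_j/m}$. Then $\sum_jt_j^2=\beta^2/m$ and

$$\Lambda(l(\hat h),\beta)=\ln \mathrm E\prod_jf_j(c_j),\qquad f_j(n)=\mathrm E\big[e^{t_j(W_j-\mathrm EW_j)}\mid c_j=n\big]. \tag{5}$$

We omit the index $j$ when discussing a single cluster.

The argument of McAllester and Ortiz takes the probability of choosing the worse of two actions to be non-increasing in the count. This is true for classification, but not for every loss. Suppose that $(l(0,y),l(1,y))$ equals $(0,1/2)$ with probability $3/4$ and $(1,0)$ otherwise. Action 1 is worse. With uniform tie breaking it is chosen with probability $1/2$, $1/4$ and $7/16$ at counts $0$, $1$ and $2$.

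Now take two such clusters of equal probability and let $m=2$. Each cluster errs with probability $23/64$, while both err with probability $9/64>(23/64)^2$. So the errors are positively correlated. The proof in the next section closes this gap in the original argument as well as improving the constants.

## 6. A Sharp Result for Two Actions

**Theorem 5** *For a histogram rule with two actions, any loss in $[0,1]$, any local tie breaking and any $\varepsilon\ge0$,*

$$S\big(l(\hat h),\mathrm El(\hat h)+\varepsilon\big)\ge\frac{m\varepsilon^2}2, \tag{6}$$

$$S\big(l(\hat h),\mathrm El(\hat h)-\varepsilon\big)\ge\frac{9m\varepsilon^2}{10}. \tag{7}$$

A careless use of Lemma 4 would lose a factor of two. We avoid this by averaging over the data in a cluster before taking the square, which calls for a second-moment version of (2).

**Lemma 6** *Let $Q$ be a random variable in $[0,1]$ with $\mu=\mathrm EQ$ and $q=\mathrm EQ^2\in(0,1)$. For all real $s$,*

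$$\ln \mathrm E\big[(1+Q(e^s-1))^2\big]-2\mu s\le\frac{s^2}{\ln(1/q)}. \tag{8}$$

*For $s\le0$ the right side may be multiplied by $5/9$.*

**Proof** Given $Q$, let $Y$ be binomial with parameters $2$ and $Q$. The left side of (8) is $\Lambda(Y,s)$. Lemma 1(c) bounds it by $s^2/2$, which proves (8) when $q\ge e^{-2}$.

For the remaining case fix $s\ne0$ and let $u=e^s-1$. We must show that

$$F(\mu,q)=\ln(1+2\mu u+qu^2)-2\mu s-\frac{s^2}{\ln(1/q)}$$

is non-positive on the compact convex set $\Omega=\{\mu^2\le q\le\mu,\ q\le e^{-2}\}$. Here $F(0,0)=0$ by continuity.

The boundary of $\Omega$ has three parts. On $q=\mu^2$, the inequality $F\le0$ is twice (2), with mean $\mu$. On $q=\mu$, it is (2) with $2s$ in place of $s$. On $q=e^{-2}$ it was proved above, since each such pair $(\mu,q)$ arises from a variable $Q$ with values $0$ and $q/\mu$.

Through any point of $\Omega$, draw the line on which $2\mu u+qu^2$ is constant. Along this line the first term of $F$ is constant and the second is linear. The third is convex, because $1/\ln(1/q)$ is concave on $[0,e^{-2}]$. So the maximum of $F$ on the part of the line inside $\Omega$ is attained on the boundary. This proves (8).

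Now let $s\le0$ and write $q=e^{-2b}$. By Lemma 1(b) it suffices to show that $b\,\mathrm{Var}_sY\le5/9$. The Gibbs density is non-increasing in $Y$, so $\nu=\mathrm E_sY\le2\mu\le2e^{-b}$, and the Gibbs probability of $Y=2$ is at most $q$. Therefore

$$\mathrm{Var}_sY\le\nu-\nu^2+2e^{-2b}.$$

If $b\le\ln4$, then $b\,\mathrm{Var}_sY\le b(1/4+2e^{-2b})$. This function is below $0.52$ at $\ln4$, and its derivative is everywhere at least $1/4-2e^{-2}>-0.021$. On $[0,\ln4]$ it is thus below $0.52+0.021\ln4<0.55$.

If $b\ge\ln4$, then $\nu\le2e^{-b}\le1/2$, so $b\,\mathrm{Var}_sY\le2be^{-b}(1-e^{-b})$. This function is also below $0.52$ at $\ln4$. Its logarithmic derivative $1/b-1+1/(e^b-1)$ is decreasing, is below $0.06$ at $\ln4$, and is negative at $2$. On $[\ln4,\infty)$ it is thus below $0.52\,e^{0.06(2-\ln4)}<0.55$. ∎

We now prove Theorem 5. Fix a cluster, and let $L$ be the difference between the expected losses of its worse and its better action. If $L=0$ then $f=1$, so assume $L>0$. Let $Q(n)$ be the probability of choosing the worse action at count $n$.

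The loss difference $D$ at a single point lies in $[-1,1]$ and has mean $L$. The worse action can be chosen only if the $n$ observed differences have a non-positive sum. By convexity $\mathrm Ee^{-\gamma D}\le\frac{1+L}2e^{-\gamma}+\frac{1-L}2e^{\gamma}$. Optimizing over $\gamma\ge0$ gives $Q(n)\le(1-L^2)^{n/2}$, where $0^0=1$. Hence

$$q=\mathrm E[Q(c)^2]\le \mathrm E(1-L^2)^c=(1-PL^2)^m\le e^{-\lambda L^2}. \tag{9}$$

With $s=tL\sqrt\lambda$ and $\mu=\mathrm EQ(c)$ we have $f(n)=e^{-\mu s}(1+Q(n)(e^s-1))$. If $q=0$ then $f(c)=1$ almost surely. Otherwise Lemma 6 and (9) give $\ln \mathrm E[f(c)^2]\le t^2$, and they give $\ln \mathrm E[f(c)^2]\le5t^2/9$ when $t\le0$.

By (5) and Lemma 4, $\Lambda(l(\hat h),\beta)$ is at most $\beta^2/(2m)$ for all $\beta$ and at most $5\beta^2/(18m)$ for $\beta\le0$. Lemma 1(a) yields (6) and (7). ∎

The constant in (6) is optimal for the tail probability itself, even if a constant prefactor is allowed.

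**Theorem 7** *Suppose that $P(l(\hat h)\ge \mathrm El(\hat h)+\varepsilon)\le Me^{-\kappa m\varepsilon^2}$ for all $m$, all $\varepsilon>0$ and all binary classification problems, where $M$ and $\kappa$ are constants. Then $\kappa\le1/2$.*

**Proof** Fix $z>0$. Use one cluster with label probabilities $(1\pm L)/2$, where $L=z/\sqrt m$. By the central limit theorem, the probability $Q_m$ of choosing the worse label tends to $\Phi(-z)$, where $\Phi$ is the standard normal distribution function. On that event the error exceeds its mean by $\varepsilon=L(1-Q_m)$. Letting $m\to\infty$ gives $\Phi(-z)\le Me^{-\kappa z^2\Phi(z)^2}$. The claim follows because $\ln\Phi(-z)\sim-z^2/2$ as $z\to\infty$. ∎

## 7. A Sharp Result for Any Number of Labels

Now let the actions and the values of $y$ be the labels $1,\dots,K$, and let $l(w,y)=1$ if $w\ne y$ and $0$ otherwise. The histogram rule takes a plurality vote in each cluster. We break ties uniformly at random.

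**Theorem 8** *For classification with any number $K\ge2$ of labels and any $\varepsilon\ge0$,*

$$S\big(l(\hat h),\mathrm El(\hat h)\pm\varepsilon\big)\ge\frac{m\varepsilon^2}2 .$$

*For every $K$, the constant $1/2$ is optimal for upward deviations.*

Optimality follows from the example in Theorem 7 by giving the additional labels probability zero. To prove the inequality, fix a cluster and let $p_1,\dots,p_K$ be its conditional label probabilities, numbered so that $p=p_1$ is largest. If $\hat w$ is the chosen label, then $W=\sqrt\lambda\,(p-p_{\hat w})$.

We first recover monotonicity. The argument is the classical one for the optimality of natural selection rules (Bahadur and Goodman, 1952, Eaton, 1967).

**Lemma 9** *If $g$ is non-decreasing, then $\mathrm E[g(p_{\hat w})\mid c=n]$ is non-decreasing in $n$.*

**Proof** Draw a uniform permutation $\pi$, give label $i$ probability $p_{\pi(i)}$, and let the reward for choosing $i$ be $g(p_{\pi(i)})$. By symmetry, the expected reward of plurality vote on $n$ draws is the quantity in the lemma.

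Given label counts $N_1,\dots,N_K$, the posterior expected reward of $i$ is proportional to $R_i=\sum_\pi g(p_{\pi(i)})\prod_wp_{\pi(w)}^{N_w}$. Pair each $\pi$ with the permutation that exchanges its values at $i$ and $i'$. This writes $R_i-R_{i'}$ as a non-negative combination of terms

$$\big(g(u)-g(v)\big)\big(u^{N_i}v^{N_{i'}}-v^{N_i}u^{N_{i'}}\big),$$

which are non-negative when $N_i\ge N_{i'}$. So plurality vote has the largest expected reward of all rules based on $n$ draws. One of these rules is plurality vote on the first $n-1$ draws. ∎

**Lemma 10** *Let $G$ be a set of labels that does not contain label 1 and has total probability $p_G=\rho^2p$, where $0\le\rho\le1$. Then*

$$P(c\ge1,\ \hat w\in G)\le\frac{1+\rho^2}4\,e^{-\lambda p(1-\rho)^2}.$$

**Proof** We may assume $\rho>0$. Let $N_G$ be the total count of the labels in $G$, and put $N=N_G+N_1$ and $D=N_G-N_1$. The event requires $N\ge1$ and $D\ge0$. If $N\ge 1$ and $D=0$, at most one label of $G$ can have the largest count, and it then ties with label 1. So in that case the event has conditional probability at most $1/2$.

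Let $Z_n$ be a sum of $n$ independent fair signs, and let $\gamma=2\rho/(1+\rho^2)$. Comparing binomial probabilities gives

$$P(D=d\mid N=n)=\gamma^n\rho^dP(Z_n=d).$$

Given $N=n\ge1$, the event therefore has probability at most

$$\gamma^n\Big(\tfrac12P(Z_n=0)+\sum_{d>0}\rho^dP(Z_n=d)\Big).$$

For odd $n$ the bracket is at most $\rho/2\le(1+\rho^2)/4$. For even $n$ we have $P(Z_n=0)\le1/2$, and positive values of $Z_n$ are at least $2$, so the bracket is again at most $(1+\rho^2)/4$. Finally, $N$ is binomial with mean $\lambda p(1+\rho^2)$, so

$$\mathrm E\gamma^N\le e^{-\lambda p(1+\rho^2)(1-\gamma)}=e^{-\lambda p(1-\rho)^2}.\qquad∎$$

We now prove Theorem 8. By Lemma 9, the functions $f_j$ in (5) are all monotone in the same direction. By Lemmas 3 and 1(a), it suffices to show in each cluster that

$$\Lambda(W,t)\le t^2/2\quad\text{for all }t. \tag{10}$$

We have $0\le W\le p\sqrt\lambda$, so (10) follows from Lemma 1(c) if $\lambda p^2\le4$. Assume from now on that $\lambda p^2>4$. We verify the hypothesis of Lemma 2 by splitting $\mathrm E\psi(W^2/2)$ according to the outcome of the vote.

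*The empty cluster.* The event $c=0$ contributes at most $e^{-\lambda}e^{\lambda p^2/2}\le e^{-2}<0.14$. If $p=1$ there is no other contribution. So assume $p<1$, and restrict the remaining cases to the event $c\ge1$.

*Heavy labels.* Call a label $i\ne1$ heavy if $p_i=\rho^2p$ with $\rho\ge1/4$. When $i$ is chosen, $W^2/2=\theta y$, where

$$y=\lambda p(1-\rho)^2,\qquad\theta=\frac{p(1+\rho)^2}2\le p+p_i\le1 .$$

By (1) we have $\psi(\theta y)\le\theta^2e^y$. By Lemma 10, label $i$ contributes at most

$$\frac{1+\rho^2}4\,\theta^2=p\,p_i\,\frac{(1+\rho^2)(1+\rho)^4}{16\rho^2}.$$

The last fraction is a positive combination of integer powers of $\rho$, so it is convex. It is below $2.6$ at $\rho=1/4$ and equals $2$ at $\rho=1$. Since $p(1-p)\le1/4$, the contribution is at most

$$0.65\,\frac{p_i}{1-p}. \tag{11}$$

*Light labels.* The remaining labels other than 1 have probability below $p/16$. Start with each in a group of its own, and repeatedly merge two groups of probability below $p/32$. At the end all groups have probability below $p/16$, and at most one has probability below $p/32$.

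Consider a group $G$ with $p_G=\rho^2p$, so that $\rho<1/4$. Use Lemma 10 and $\psi(W^2/2)\le e^{\lambda p^2/2}$. Because $(1-\rho)^2>1/2$ and $\lambda p^2>4$, the group contributes at most

$$\frac{1+\rho^2}4\exp\Big\{\lambda p^2\Big(\frac12-\frac{(1-\rho)^2}p\Big)\Big\}\le\frac{1+\rho^2}4\,e^{2-4(1-\rho)^2/p}. \tag{12}$$

For the exceptional group, where $\rho^2<1/32$, this is at most $\frac{33}{128}\exp\{2-4(1-32^{-1/2})^2\}<0.13$.

For each other group, write $1/p=1+(1-p)/p$ and apply $e^{-u}\le1/(eu)$ with $u=4(1-\rho)^2(1-p)/p$. This bounds (12) by

$$\frac{p_G}{1-p}\cdot\frac{(1+\rho^2)\,e^{1-4(1-\rho)^2}}{16\rho^2(1-\rho)^2}.$$

On $[32^{-1/2},1/4]$, the logarithm of the second factor has second derivative at least $2/\rho^2-8>0$. The factor is below $0.56$ at both endpoints, and hence on the whole interval. So the group contributes at most

$$0.56\,\frac{p_G}{1-p}. \tag{13}$$

Label 1 contributes nothing, and the other labels have total probability $1-p$. The terms (11) and (13) therefore sum to at most $0.65$, which gives

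$$\mathrm E\psi(W^2/2)\le0.14+0.13+0.65<1 .$$

Lemma 2 now gives (10), and Theorem 8 follows. ∎

## 8. Many Actions and Regression

The next result allows any action set and any local rule.

**Theorem 11** *Let $\alpha\ge0$. Suppose that a local rule satisfies*

$$P\big(\sqrt n\,r_j>\alpha+u\mid c_j=n\big)\le e^{-u^2/2} \tag{14}$$

*for all $j$, $n\ge1$ and $u\ge0$. Then for $\varepsilon\ge0$,*

$$S\big(l(\hat h),\mathrm El(\hat h)\pm\varepsilon\big)\ge\frac{m\varepsilon^2}{(\alpha+2\sqrt6)^2}.$$

**Proof** Fix a cluster, and put $\xi=(\sqrt c\,r-\alpha)_+$ and $\zeta=(\sqrt\lambda-\sqrt c)_+$. Since $r\le1$, the variable $V=(W-\alpha)_+$ is at most $\xi+\zeta$. Integrating (14) gives $\mathrm E[e^{\xi^2/4}\mid c]\le2$.

For $0<\rho<1$, Markov's inequality and $\ln(1/\rho)\le1/\rho-1$ give

$$P(c\le\rho^2\lambda)\le\rho^{-\rho^2\lambda}\,\mathrm E\rho^c\le\rho^{-\rho^2\lambda}e^{-\lambda(1-\rho)}\le e^{-\lambda(1-\rho)^2}.$$

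Hence $P(\zeta>u)\le e^{-u^2}$ for $u\ge0$, and so $\mathrm Ee^{\zeta^2/2}\le2$.

By Cauchy–Schwarz, $V^2/6\le\xi^2/4+\zeta^2/2$, so $\mathrm Ee^{V^2/6}\le4$. Taking $\theta=1/2$ in (1) shows that $V/\sqrt6$ satisfies the hypothesis of Lemma 2. Since $W=\min(W,\alpha)+V$, parts (c) and (d) of Lemma 1 give $\Lambda(W,t)\le\sigma^2t^2/2$ with $\sigma=\alpha/2+\sqrt6$.

By Jensen's inequality, $\ln \mathrm E[f(c)^2]\le\Lambda(W,2t)\le2\sigma^2t^2$. Lemma 4 and (5) then give $\Lambda(l(\hat h),\beta)\le\sigma^2\beta^2/m$, and Lemma 1(a) finishes the proof. ∎

Let $\kappa_K$ be the largest constant such that $S(l(\hat h),\mathrm El(\hat h)\pm\varepsilon)\ge\kappa_Km\varepsilon^2$ always holds for histogram rules with $K$ actions and a loss in $[0,1]$. Section 6 shows that $\kappa_2=1/2$. In contrast with classification, the constant must decay as $K$ grows.

**Theorem 12** *For all $K\ge2$ we have $\kappa_K\ge\big(\sqrt{(\ln K)/2}+2\sqrt6\big)^{-2}$. Moreover,*

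$$2\le\liminf_{K\to\infty}\kappa_K\ln K\le\limsup_{K\to\infty}\kappa_K\ln K\le\frac52 .$$

**Proof** Consider a cluster with $n\ge1$ points and best action $w^*$. Let $\Delta(w)$ be the expected loss of $w$ minus its average training loss. Then $r\le Z$, where $Z=\max_w\Delta(w)-\Delta(w^*)$. Lemma 1(c) and the maximal inequality for sub-Gaussian variables give $\mathrm EZ\le\sqrt{(\ln K)/(2n)}$. Replacing one point changes $Z$ by at most $2/n$. McDiarmid's inequality therefore gives (14) with $\alpha=\sqrt{(\ln K)/2}$, and Theorem 11 gives the lower bounds.

For the upper bound we construct two clusters that err together. Set

$$J=\lfloor(K-1)/2\rfloor,\qquad n=\Big\lfloor\frac{\ln J}{\ln(1/0.29)}\Big\rfloor,\qquad m=2n .$$

Each cluster has probability $1/2$. The state $y$ records the cluster together with independent bits $B_1,\dots,B_J$ of mean $0.71$ and $B_1',\dots,B_J'$ of mean $0.70$. For $1\le i\le J$ the losses are as follows, and all unlisted losses equal $1$.

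- In cluster 1, action $i$ has loss $B_i$, and action $2J+1$ has loss $1/(2m)$.
- In cluster 2, action $i$ has loss $B_i/m$, and action $J+i$ has loss $\max\{B_i',1/(2m^2)\}$.

Call a cluster *covered* if some $B_i$ is zero at all of its sample points. At count $c$ this has probability $1-(1-0.29^c)^J$. As $K\to\infty$, this tends to $1$ uniformly for $c\le n-n^{1/4}$ and to $0$ uniformly for $c\ge n+n^{1/4}$. With probability tending to one, $n^{1/4}\le|c_1-n|\le n^{3/4}$. Also $J\,(0.30)^{n+n^{3/4}}\to\infty$.

So with probability tending to one, the cluster with the smaller count is covered, the other is not, and some $B_i'$ is zero at all sample points of cluster 2. On this event there are two cases.

- If $c_1<c_2$, cluster 1 chooses an action $i\le J$ and cluster 2 chooses an action $J+i$. The error is $0.705+o(1)$.
- If $c_1>c_2$, cluster 1 chooses action $2J+1$ and cluster 2 chooses an action $i\le J$. The error is $o(1)$.

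Each case has limiting probability $1/2$. Hence

$$\frac{m\,\mathrm{Var}\,l(\hat h)}{\ln K}\to\frac{0.705^2}{2\ln(1/0.29)}>\frac15 .$$

Every bounded non-constant $X$ satisfies $S(X,\mathrm EX+\varepsilon)\sim\varepsilon^2/(2\,\mathrm{Var}X)$ as $\varepsilon\to0$. Thus $\kappa_K\le1/(2m\,\mathrm{Var}\,l(\hat h))$, which gives the upper bound. ∎

Finally, consider least-squares regression, where $w,y\in[0,1]$ and $l(w,y)=(w-y)^2$. The histogram rule predicts the sample mean in each nonempty cluster, and we let it predict $1/2$ in an empty one. McAllester and Ortiz (2003, Section 10) observed that concentration of its error, combined with the leave-one-out estimate, would give a bound for trees with no penalty for the number of leaves. We can now carry out their proposal.

Fix a prefix-free code for tree structures, each of which defines a clustering. For a structure $T$, let $|T|$ be its code length, $\hat h_T$ its histogram rule, and $\hat l_T$ the average leave-one-out loss of that rule.

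**Corollary 13** *For least-squares regression, $S(l(\hat h),\mathrm El(\hat h)\pm\varepsilon)\ge m\varepsilon^2/31$. Moreover, for $0<\delta<1$, with probability at least $1-\delta$,*

$$\forall T\qquad l(\hat h_T)\le\hat l_T+10\sqrt{\frac{|T|\ln2+\ln(2/\delta)}m}. \tag{15}$$

**Proof** If $\mu_j$ is the mean of $y$ in cluster $j$, then $r_j=(\hat h(j)-\mu_j)^2\le|\hat h(j)-\mu_j|$. Hoeffding's inequality gives (14) with $\alpha=\sqrt{(\ln2)/2}$. The first claim follows because $(\alpha+2\sqrt6)^2<31$.

The mean of $\hat l_T$ is the expected error at sample size $m-1$. The expected regret at count $n\ge1$ is the variance of $y$ in the cluster divided by $n$. So an additional point can increase expected regret only in an empty cluster, and then by at most $1/4$. It follows that

$$\mathrm El(\hat h_T)-\mathrm E\hat l_T\le\frac14\sum_jP_j^2(1-P_j)^{m-1}\le\frac1{4m}.$$

Adding a point to a cluster of $n$ points moves each of their leave-one-out predictions by at most $1/n$, and it adds one new loss in $[0,1]$. The total leave-one-out loss thus changes by an amount in $[-2,3]$. Replacing a point therefore changes $\hat l_T$ by at most $5/m$, and McDiarmid's inequality gives $P(\hat l_T\le \mathrm E\hat l_T-\varepsilon)\le e^{-2m\varepsilon^2/25}$.

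For each $T$, allow failure probability $2^{-|T|}\delta/2$ in this bound and in the upward bound for $l(\hat h_T)$. The Kraft inequality and a union bound give (15), since $\sqrt{31}+\sqrt{25/2}+1/(4\sqrt{\ln2})<10$. ∎

## 9. Conclusions and Future Work

The best distribution-free constant for histogram rule error that covers both directions of deviation is $1/2$. This holds for two actions with any bounded loss and for classification with any number of labels. In both settings a single cluster with two nearly balanced labels is already asymptotically the worst case. For general losses, additional actions cost a logarithmic factor.

Several constants remain undetermined. For downward deviations with two actions we have proved $9/10$, while the variance of the example in Theorem 7 at $z=1.3$ shows that the best value is below $3.4$. Theorem 12 leaves an asymptotic gap of a factor $5/4$, and we have not tried to optimize the regression constant. It also remains to prove an analogue of (15) for classification. Theorem 8 supplies the concentration of the true error, so what is missing is a suitable concentrated estimator.
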